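# ESTIMATING MULTIVARIATE EXTREMAL DEPENDENCE: THE RATE OF GAUSSIAN APPROXIMATION

Claude

*Autonomous unpublished manuscript*

UDC 519.21

**Abstract.** The rank-based moment (madogram) estimator of the Pickands dependence function of a $d$-variate extreme-value copula satisfies a functional central limit theorem. For independent observations, we measure the speed of this convergence by the Wasserstein distance for the uniform norm on the whole simplex. Under the usual second-order condition on the copula, or a weaker one on its bivariate margins, the distance is $O(n^{-1/2}(\log\log n)^{d+5})$. The iterated logarithms cannot be removed in general. In every dimension, some copula satisfying the second-order condition has quadratic Wasserstein distance at least of order $n^{-1/2}(\log\log n)^{\max(1,\,d/2-1)}$.

*Mathematics Subject Classification.* Primary 62G32; Secondary 60F17, 62G20.

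*Key words and phrases.* Extreme-value copula, Pickands dependence function, madogram, Gaussian coupling, Wasserstein distance.

## 1. INTRODUCTION

The dependence within a max-stable vector is determined by one convex function on a simplex. Confidence bands and tests for this function replace the estimation error by a Gaussian process, so it matters how far apart the two are.

Fix $d\ge2$ and a random vector $\mathbf X$ with continuous marginal distribution functions (df's) $F_1,\dots,F_d$ and extreme-value copula
$$C(\mathbf u)=\exp\{-\ell(-\log u_1,\dots,-\log u_d)\},\qquad \ell(\mathbf x)=E\bigvee_{j=1}^d x_jW_j .$$
Here $W_j\ge0$, $EW_j=1$, and $\vee$ denotes the maximum. The Pickands dependence function $A$ is the restriction of $\ell$ to $\mathcal S_{d-1}=\{\mathbf w\in[0,1]^d:\sum_jw_j=1\}$.

The classical estimators of $A$ are due to Pickands ([19]) and Capéraà *et al.* ([7]). Their rank-based versions were studied by Genest and Segers ([11]) and Gudendorf and Segers ([12]). Ferreira ([10], Proposition 2.1) proved a functional central limit theorem for another moment estimator, called FF, under a second-order condition on $C$. This estimator is closely related to the madogram of Naveau *et al.* ([17]). For a slight variant of it, Marcon *et al.* ([15], Theorem 2.4) need only continuous first-order derivatives, and Boulin *et al.* ([5]) allow missing data.

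These limit theorems give no rate. One can be deduced from the representation of the empirical copula process in Segers ([24]), whose remainder is $n^{-1/4}$ up to logarithms, together with a coupling of the multivariate empirical process; see Bouzebda and Zari ([6]). Again up to logarithms, such couplings have rate $n^{-1/(4d-2)}$ for arbitrary laws (Borisov [4]) and $n^{-1/(2d)}$ under density assumptions (Rio [21]). Under density assumptions, Cattaneo and Yu ([8]) reach $n^{-1/d}$ for Lipschitz classes. For the univariate empirical process the optimal rate is $n^{-1/2}\log n$ (Komlós *et al.* [14]).

We show that, under the condition of [10], the FF process can be coupled with its limit with a uniform error of order
$$n^{-1/2}(\log\log n)^{d+5}$$
in $L^p$, for every fixed $p$. This is a special case of Proposition 2.4, a finite-sample bound that requires only differentiability of the bivariate Pickands functions. In Section 3 we prove that a power of $\log\log n$ is necessary and that its exponent must grow linearly with $d$. Section 4 discusses consequences and open points.

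## 2. APPROXIMATION OF THE PICKANDS PROCESS

Let $\mathbf X_1,\dots,\mathbf X_n$, $n\ge3$, be independent copies of $\mathbf X$. Put $U_{i,j}=F_j(X_{i,j})$, and let $\widehat U_{i,j}$ be the rank of $X_{i,j}$ among $X_{1,j},\dots,X_{n,j}$, divided by $n+1$. Write $C_n$ and $\widehat C_n$ for the empirical df's of the $\mathbf U_i$ and the $\widehat{\mathbf U}_i$, and $\mathbf U$ for a generic vector with df $C$. For $\mathbf x\in[0,1]^d$ and $\mathbf u\in(0,1)^d$, let
$$\eta_{\mathbf x}(\mathbf u)=\bigvee_{j=1}^du_j^{1/x_j}=1-\int_0^1\mathbb 1(\mathbf u\le v^{\mathbf x})\,dv,$$
where $u^{1/0}=0$ and $v^{\mathbf x}=(v^{x_1},\dots,v^{x_d})$. On the simplex, $T(\mathbf w)=E\eta_{\mathbf w}(\mathbf U)=A(\mathbf w)/(1+A(\mathbf w))$. The FF estimator and its error process are given by
$$T_n(\mathbf w)=\frac1n\sum_{i=1}^n\eta_{\mathbf w}(\widehat{\mathbf U}_i),\qquad \widehat A_n^{FF}=\frac{T_n}{1-T_n},\qquad \mathbb A_n=\sqrt n\,(\widehat A_n^{FF}-A).$$

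The assumption in [10], which comes from [24], is the following.

- **(A)** For all $j,k$, the derivative $\dot C_j$ exists and is continuous where $0<u_j<1$, the derivative $\ddot C_{j,k}$ exists and is continuous where $0<u_j,u_k<1$, and $\max\{u_j(1-u_j),u_k(1-u_k)\}\,|\ddot C_{j,k}(\mathbf u)|$ is bounded there.

Our assumptions involve only the bivariate margins $\ell_{j,k}$ of $\ell$. The right derivative of $\ell_{j,k}$ in its first argument at $(e^s,1)$ is
$$H_{j,k}(s)=E\big[W_j\mathbb 1(e^sW_j\ge W_k)\big].$$
This is a nondecreasing function from $\mathbb R$ to $[0,1]$. The modulus
$$\omega(\delta)=\max_{j\ne k}\,\sup_{s\in\mathbb R}\{H_{j,k}(s+\delta)-H_{j,k}(s)\}$$
is nondecreasing and subadditive. We consider two conditions.

- **(B0)** $\omega(0+)=0$. Equivalently, every bivariate Pickands function is differentiable on $(0,1)$.
- **(B1)** $\omega(\delta)\le K\delta$ for some $K<\infty$ and all $\delta>0$.

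Under (B0), positive ties $x_jW_j=x_kW_k$ have probability zero. Hence $\dot\ell_j\in[0,1]$ exists and is continuous where $x_j>0$; we set it to zero elsewhere. Moreover,
$$\dot C_j(\mathbf u)=\dot\ell_j(-\log u_1,\dots,-\log u_d)\,C(\mathbf u)/u_j. \tag{1}$$
For each $u_j\in(0,1)$, this is a continuous df in the other variables. We always use it as the conditional df given $U_j=u_j$.

Condition (A) implies (B1). To see this, set the other coordinates to 1. Take $(u_j,u_k)=(\exp(-e^s),e^{-1})$ for $s\le0$ and $(u_j,u_k)=(e^{-1},\exp(-e^{-s}))$ for $s\ge0$. Along this curve, $H_{j,k}(s)=u_j\dot C_j/C$ and $C\ge e^{-2}$. The moving coordinate $u$ has speed $u|\log u|\le e\,u(1-u)$, so $H_{j,k}'$ is bounded.

Let $\zeta$ be the continuous centered Gaussian process with covariance $C(\mathbf u\wedge\mathbf v)-C(\mathbf u)C(\mathbf v)$, and let $\zeta_j$ be its $j$th margin. The limit found in [10] is
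$$\mathbb A(\mathbf w)=-(1+A(\mathbf w))^2\int_0^1\Big\{\zeta(v^{\mathbf w})-\sum_j\dot C_j(v^{\mathbf w})\zeta_j(v^{w_j})\Big\}dv .$$
For a function $\gamma$ on $[0,1]^d$, and with $b_j=1+A(\mathbf w)-w_j\in[1,2]$, put
$$\gamma[\mathbf x]=-\int_0^1\gamma(v^{\mathbf x})\,dv,\qquad \mathcal L\gamma(\mathbf w)=\gamma[\mathbf w]-\sum_j\frac{\dot\ell_j(\mathbf w)}{b_j}\,\gamma\Big[\frac{w_j}{b_j}\mathbf e_j\Big],$$
where $\mathbf e_j$ is the $j$th unit vector. By (1), $\dot C_j(v^{\mathbf w})=\dot\ell_j(\mathbf w)v^{b_j-1}$, so $\mathbb A=(1+A)^2\mathcal L\zeta$. Let $\alpha=n(C_n-C)$ and $\beta=\sqrt n\,\zeta$. Then
$$\mathcal L\alpha(\mathbf w)=\sum_i\{g_{\mathbf w}(\mathbf U_i)-Eg_{\mathbf w}(\mathbf U)\},\qquad g_{\mathbf w}(\mathbf u)=\eta_{\mathbf w}(\mathbf u)-\sum_j\frac{\dot\ell_j(\mathbf w)}{b_j}u_j^{b_j/w_j}, \tag{2}$$
and $\mathcal L\beta$ has the same covariance as $\mathcal L\alpha$.

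We study the Wasserstein distance
$$\mathcal W_p(\mathbb A_n,\mathbb A)=\inf\Big\|\sup_{\mathbf w\in\mathcal S_{d-1}}|\mathbb A_n(\mathbf w)-\mathbb A(\mathbf w)|\Big\|_p,\qquad p\ge1,$$
where the infimum is over all couplings and $\|\cdot\|_p$ is the $L^p$ norm. Couplings with a common marginal are glued by means of regular conditional distributions. We write $|\cdot|$ for Euclidean norms. In this section, the constants in $\lesssim$ and $O(\cdot)$ depend only on $d$.

We use four standard facts, in which $p\ge2$.

**(F1)** If $Z_i$ are independent vectors in $\mathbb R^{d+1}$, $c\in\mathbb R^n$, and $D$ ranges over intersections of at most $2d$ half-spaces, then
$$\Big\|\sup_D\Big|\sum_ic_i\{\mathbb 1(Z_i\in D)-P(Z_i\in D)\}\Big|\Big\|_p\lesssim\sqrt p\,|c|.$$
Also, $\|\sup|\zeta(\mathbf u)-\zeta(\mathbf u')|\|_p\lesssim\sqrt{p\delta}$, where the supremum is over points that differ only in coordinate $j$, with $u_j,u_j'$ in a given interval of length $\delta$. These are the chaining bounds for Vapnik–Chervonenkis classes ([25], Sections 2.2, 2.3 and 2.6).

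**(F2)** Independent vectors $Z_i$ in a Euclidean space with $|Z_i|\le b$ satisfy $\|\sum_i(Z_i-EZ_i)\|_p\lesssim p\{(\sum_iE|Z_i|^2)^{1/2}+b\}$, with an absolute constant (Pinelis [20]).

**(F3)** Let $Z$ be standard normal in $\mathbb R^N$. To each tensor $\Theta$ of order $l$ there corresponds a Hermite polynomial $I_l(\Theta)$ in $Z$, linear in $\Theta$, such that $E\langle\Theta,\nabla^lf(Z)\rangle=E[I_l(\Theta)f(Z)]$ for $f\in C_c^\infty$. It satisfies $\|I_l(\Theta)\|_p\le(p-1)^{l/2}\sqrt{l!}\,|\Theta|$ (Janson [13], Chapters 3 and 5).

**(F4)** Let $(\mu_a)_{0\le a\le1}$ be a weakly continuous family of laws on $\mathbb R^N$. Suppose that $\frac d{da}\int f\,d\mu_a=\int\langle\nabla f,v_a\rangle d\mu_a$ for $f\in C_c^\infty$, where $v$ is Borel and $\int_0^1\!\int|v_a|^2d\mu_a\,da<\infty$. Then there is a random absolutely continuous path with $\gamma_a\sim\mu_a$ for all $a$ and $\dot\gamma_a=v_a(\gamma_a)$ for almost all $a$ (Ambrosio *et al.* [1], Theorem 8.2.1).

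We begin with an auxiliary coupling. Its proof adapts the exchangeable-pair and Hermite-expansion method of Bonis ([3]), also used by Fang and Koike ([9]). The transport along a Gaussian interpolation goes back to Otto and Villani ([18]).

**Lemma 2.1.** *Let $\Xi_1,\dots,\Xi_n$ be independent centered vectors in $\mathbb R^N$ with $|\Xi_i|\le1/2$, and let $S=\sum_i\Xi_i$ have covariance $\Sigma$. For each $q\ge2\vee\log\log n$, there is a coupling of $S$ with $G\sim N(0,\Sigma)$ such that*
$$\|\langle\theta,S-G\rangle\|_q\lesssim q^2|\theta|\qquad\text{for all }\theta\in\mathbb R^N,$$
*with an absolute constant.*

*Proof.* Let $k=\lceil q\rceil$ and $\sigma=16q$, and let $Z$ be an independent standard normal vector. For $0\le a\le1$ put
$$\Omega=(1-a^2)\Sigma+\sigma^2I,\qquad S_a=aS+\Omega^{1/2}Z,\qquad \nu=\|\Omega^{-1}\Sigma\|_{\rm op}\le\min\{n,(1-a)^{-1}\}.$$

*Step 1: the derivative in $a$.* For $f\in C_c^\infty$ let $f_a=Ef(\cdot+\Omega^{1/2}Z)$. Writing $\partial_v$ for the derivative in direction $v$, we have
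$$\frac d{da}Ef(S_a)=E\big[\partial_Sf_a(aS)-a\operatorname{tr}(\Sigma\nabla^2f_a(aS))\big].$$

Let $B$ be the Taylor polynomial of degree $2k$ of the even function $(z/2)/\sinh(z/2)$, and write $e^{z/2}B(z)=\sum_{l\ge0}c_lz^l$. The odd part of this series is $z/2+O(z^{2k+3})$. Thus $c_0=1$, $c_1=1/2$, and $c_l=0$ for odd $l$ with $3\le l\le2k+1$. The coefficients of $B$ are bounded by an absolute constant, and $l!\le(4k)^l(l-j)!$ for $j\le l\wedge2k$. Therefore
$$|c_l|\sqrt{l!}\lesssim(4k)^{l/2}. \tag{3}$$

Let $D_i=\Xi_i'-\Xi_i$, where the $\Xi_i'$ are independent copies. Exchanging $\Xi_i$ and $\Xi_i'$ fixes $S+D_i/2$ and changes the sign of $D_i$. Hence
$$0=E\big[\partial_{D_i}B(a\partial_{D_i})f_a(aS+aD_i/2)\big]=\sum_{l\ge0}c_la^lE\,\partial_{D_i}^{l+1}f_a(aS).$$
The expansion is justified by (3) and the bound $|\partial_{D_i}^lf_a|\le\sqrt{l!}\,\sigma^{-l}\sup|f|$. Summed over $i$, the term $l=0$ equals $-E\partial_Sf_a(aS)$.

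Let $\mathcal P_l=\sum_i\partial_{D_i}^{l+1}$, and let $\overline{\mathcal P}_l$ be the operator obtained by taking expectations of its coefficients. Then $\overline{\mathcal P}_1=2\operatorname{tr}(\Sigma\nabla^2)$, and $\overline{\mathcal P}_l=0$ for even $l$ by symmetry. It follows that
$$\frac d{da}Ef(S_a)=\sum_{l\ge1}c_la^lE(\mathcal P_l-\overline{\mathcal P}_l)f_a(aS)+\sum_{l>2k}c_la^lE\,\overline{\mathcal P}_lf_a(aS). \tag{4}$$

*Step 2: a velocity field.* Let $P_m$ be the spectral projection of $\Omega$ for $[\kappa_m,2\kappa_m)$, where $\kappa_m=2^m\sigma^2$. Only $M\lesssim\log n$ values $m\ge0$ are needed. If $\mathbf m=(m_1,\dots,m_l)$ has minimum $\mu$, attained $r$ times, put
$$Q_{\mathbf m}=(l+1)\Big(\sum_{m<\mu}P_m+\frac{P_\mu}{r+1}\Big).$$
Expand $(\sum_m\partial_{P_mD})^{l+1}$, and share each product equally among its factors of smallest index. By symmetry,
$$\partial_D^{l+1}=\sum_{\mathbf m}\partial_{Q_{\mathbf m}D}\prod_{s=1}^l\partial_{P_{m_s}D}.$$
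Define the following tensors, which are linear in $\theta$:
$$\Psi_{l,i}=\sum_{\mathbf m}\langle\theta,Q_{\mathbf m}D_i\rangle\bigotimes_{s=1}^l\Omega^{-1/2}P_{m_s}D_i,\qquad \Psi_l=\sum_i\Psi_{l,i}.$$
Apply (F3) to the last $l$ derivatives. Then (4) equals $E\langle\nabla f(S_a),V_a\rangle$, where $V_a$ is defined by
$$\langle\theta,V_a\rangle=\sum_{l\ge1}c_la^lI_l(\Psi_l-E\Psi_l)+\sum_{l>2k}c_la^lI_l(E\Psi_l).$$
The next step shows that these series converge in $L^q$.

*Step 3: size of the field.* Take $|\theta|=1$, and let $y_{\mu,i}=|\langle\theta,\sum_{m<\mu}P_mD_i\rangle|+|\langle\theta,P_\mu D_i\rangle|\le1$. Since $\sum_iED_iD_i^\top=2\Sigma$ commutes with each $P_m$,
$$\sum_iEy_{\mu,i}^2\le8\nu\sum_{m\le\mu}\kappa_m|P_m\theta|^2\le8\nu\kappa_\mu. \tag{5}$$
Terms with different $\mathbf m$ are orthogonal, so $|\Psi_{l,i}|^2\le(l+1)^2\sum_\mu y_{\mu,i}^2\kappa_\mu^{-l}$. Summing geometric series and using the first inequality in (5), we get
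$$|\Psi_{l,i}|^2\le2(l+1)^2\sigma^{-2l},\qquad \sum_iE|\Psi_{l,i}|^2\le16\nu(l+1)^2\sigma^{2-2l}.$$
By (F2), $\|\Psi_l-E\Psi_l\|_q\lesssim q(l+1)\sigma^{1-l}(1+\sqrt\nu)$.

Next let $l\ge2$. For a unit tensor $\Theta$, use the covariance of the first factor and bound the other factors by their norms:
$$\sum_iE\Big\langle\Theta,\bigotimes_s\Omega^{-1/2}P_{m_s}D_i\Big\rangle^2\le2\nu\prod_{s\ge2}\kappa_{m_s}^{-1}.$$
By Cauchy–Schwarz, (5) and $\kappa_\mu\le\kappa_{m_2}$, the $\mathbf m$th component of $E\Psi_l$ has squared norm at most $16(l+1)^2\nu^2\prod_{s\ge3}\kappa_{m_s}^{-1}$. Summing over $\mathbf m$ gives $|E\Psi_l|\le4(l+1)\nu M(\sqrt2/\sigma)^{l-2}$.

Now apply (F3) conditionally on the $D_i$, together with (3) and $4kq\le8q^2$:
$$\|\langle\theta,V_a\rangle\|_q\lesssim q^2(1+\sqrt\nu)+q^2\nu M\sum_{l>2k}(l+1)4^{-l}\lesssim q^2(1+\sqrt\nu+9^{-k}\nu M).$$
We have $\int_0^1\sqrt\nu\,da\le2$, $\int_0^1\nu\,da\le1+\log n$ and $9^{-k}\le(\log n)^{-2}$. Hence $\int_0^1\|\langle\theta,V_a\rangle\|_q\,da\lesssim q^2$.

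*Step 4: the coupling.* Apply (F4) with $v_a(S_a)=E(V_a\mid S_a)$. The resulting path does not depend on $\theta$. By the inequalities of Minkowski and Jensen, $\|\langle\theta,\gamma_1-\gamma_0\rangle\|_q\lesssim q^2$. By gluing, we can write $\gamma_1=S+\sigma Z$ and $\gamma_0=G+\sigma Z'$, with $Z'$ standard normal. The two noise terms contribute $O(\sigma\sqrt q)$. $\square$

The next lemma treats known margins and needs no smoothness. We write the integrals as inner products of short vectors, a device familiar from discrepancy theory (Matoušek *et al.* [16]). Integration damps all fine scales, so only about $\log\log n$ scales in each coordinate contribute.

**Lemma 2.2.** *For every copula $C$ and every $q\ge24d+\log\log n$, the sample and $\zeta$ can be coupled so that*
$$\Big\|\sup_{\mathbf x\in[0,1]^d}|\alpha[\mathbf x]-\beta[\mathbf x]|\Big\|_q\lesssim q^{d+2}.$$

*Proof.* Let $\Lambda(y)=\exp(-e^{-y})$ and $L=\log n$. Regard $\alpha$ and $\beta$ as functions of $\mathbf y$ through $u_j=\Lambda(y_j)$. With $\tau_j=-\log x_j\in[0,\infty]$,
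$$\gamma[\mathbf x]=-\int\gamma(\boldsymbol\tau+s\mathbf 1)\,d\Lambda(s).$$

*Step 1: discretization.* Divide $[-L,L]$ into $2^J$ equal cells of length at most $n^{-2}$, and add the two unbounded cells. Their $\Lambda$-probabilities $\pi_I$ satisfy $n\pi_I\le1$ and $\sum_I(n\pi_I)^2\le3$. Let $\Pi\gamma$ be the multilinear interpolant of $\gamma$ on the product grid, constant in each coordinate outside $[-L,L]$. Then $|\gamma-\Pi\gamma|$ is at most the sum over $j$ of the largest oscillation of $\gamma$ when coordinate $j$ moves within one cell.

For $\beta$, (F1) bounds the $L^q$ norm of this oscillation by a multiple of $\sqrt q\,\{\sum_I(n\pi_I)^{q/2}\}^{1/q}\lesssim\sqrt q$. For $\alpha$, the oscillation is at most one plus the largest cell count. That count reaches $r\ge2$ with probability at most $3/r!$. Hence
$$\|\sup|\alpha-\Pi\alpha|\|_q+\|\sup|\beta-\Pi\beta|\|_q\lesssim q. \tag{6}$$

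*Step 2: factorization.* In one variable, use the Faber–Schauder expansion $\Pi\gamma=\sum_I\lambda_I(\gamma)\varphi_I$. Level $0$ has the coefficients $\gamma(\pm L)$ and the two affine interpolation functions. At level $1\le m\le J$, the index $I$ is a dyadic interval of length $\delta_m=4L2^{-m}$, and $\varphi_I$ is the hat function of height one on $I$. The coefficient $\lambda_I(\gamma)$ is the value at the midpoint minus the average of the endpoint values. Put $\delta_0=4L$. Within each level,
$$\sum_I\varphi_I\le1,\qquad\sum_I|\varphi_I(y)-\varphi_I(y')|\lesssim\frac{|y-y'|}{\delta_m},$$
$$\int\varphi_I(\tau+s)\,d\Lambda(s)\le1\wedge\delta_m,\qquad\sum_I\lambda_I(\mathbb 1(y\le\cdot))^2\le2 .$$

Take tensor products, indexed by $R=(I_1,\dots,I_d)$ with levels $\mathbf m=(m_1,\dots,m_d)$. Put $\epsilon_{\mathbf m}=1\wedge\min_j\delta_{m_j}$. Grouping by $\max_jm_j$ gives
$$\sum_{\mathbf m}\epsilon_{\mathbf m}^{1/4}\lesssim(1+\log L)^d\lesssim q^d. \tag{7}$$
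Let $\theta_{\mathbf m}(\boldsymbol\tau)$ be the vector with entries $\int\prod_j\varphi_{I_j}(\tau_j+s)\,d\Lambda(s)$, for $R$ of level $\mathbf m$. The entries lie in $[0,\epsilon_{\mathbf m}]$ and have sum at most one, so $|\theta_{\mathbf m}|\le\epsilon_{\mathbf m}^{1/2}$. Also, $\theta_{\mathbf m}$ has Lipschitz constant $O(1/\epsilon_{\mathbf m})$. Interpolating these bounds,
$$|\theta_{\mathbf m}(\boldsymbol\tau)-\theta_{\mathbf m}(\boldsymbol\tau')|\lesssim\epsilon_{\mathbf m}^{3/8}|\boldsymbol\tau-\boldsymbol\tau'|^{1/12}.$$

By (7), $S=(\epsilon_{\mathbf m}^{1/4}\lambda_R(\alpha))_R$ is a sum of $n$ independent centered vectors of norm $O(q^{d/2})$. The vector $G=(\epsilon_{\mathbf m}^{1/4}\lambda_R(\beta))_R$ is Gaussian with the same covariance. Couple them by Lemma 2.1, after rescaling, and extend the coupling to the sample and $\zeta$. Then
$$\mathcal E(\boldsymbol\tau):=\int\Pi(\alpha-\beta)(\boldsymbol\tau+s\mathbf 1)\,d\Lambda(s)=\big\langle(\epsilon_{\mathbf m}^{-1/4}\theta_{\mathbf m}(\boldsymbol\tau))_{\mathbf m},\,S-G\big\rangle .$$
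Using (7) again,
$$\|\mathcal E(\boldsymbol\tau)\|_q\lesssim q^{d+2},\qquad\|\mathcal E(\boldsymbol\tau)-\mathcal E(\boldsymbol\tau')\|_q\lesssim q^{d+2}|\boldsymbol\tau-\boldsymbol\tau'|^{1/12}.$$

*Step 3: the supremum.* Dyadic chaining on a unit cube costs a factor $\sum_r2^{rd/q-r/12}\lesssim1$. Covering $[0,2L]^d$ by unit cubes costs $(2L+1)^{d/q}\lesssim1$. Finally, replacing each $\tau_j$ by $\tau_j\wedge2L$ changes the integrand only for $s<-L$. It therefore changes $\mathcal E$ by at most $2e^{-n}\sup(|\alpha|+|\beta|)$, whose $L^q$ norm is $O(q)$. Together with (6), this proves the lemma. $\square$

We turn to the effect of the ranks. Put
$$R_n=n(T_n-T)-\mathcal L\alpha,\qquad q=24d+p+\log\log n,\qquad\varepsilon_{n,p}=\frac{(p+\log\log n)^{d+5}}{\sqrt n}.$$

**Lemma 2.3.** *Under* (B0)*, for all $p\ge1$,*
$$\Big\|\sup_{\mathbf w}|R_n(\mathbf w)|\Big\|_p\lesssim q^7+p^2\sqrt n\,\omega(\varepsilon_{n,p}).$$
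*Under* (B1)*, we also have $\sup_{\mathbf w}\|R_n(\mathbf w)\|_2\lesssim1+K$.*

*Proof.* Let $E_{i,j}=-\log U_{i,j}$, $Y_{i,j}=\Lambda^{-1}(U_{i,j})$, $\widehat Y_{i,j}=\Lambda^{-1}(\widehat U_{i,j})$ and $\Delta_{i,j}=|\widehat Y_{i,j}-Y_{i,j}|$. We drop the index $j$ when it is fixed.

*Step 1: order statistics.* Let $r_0=\lceil\log(n+1)\rceil$, and for $r=0,\dots,r_0$ put
$$\Gamma_r=1+\sum_i(1+E_i)\Delta_i^2\big(e^{-|\widehat Y_i-r|}+\Delta_i\big).$$
We claim that, for all $p\ge1$,
$$\|\Gamma_r\|_p\lesssim p^7,\qquad\Big\|\sum_i\Delta_i\Big\|_p\lesssim p^2\sqrt n. \tag{8}$$

By Rényi's representation, the $s$th smallest $E_i$ is $E_{(s)}=\sum_{m=n+1-s}^n\xi_m/m$, with independent standard exponential $\xi_m$. Its rank-based counterpart is $e_s=-\log(1-s/(n+1))$. Put $k_s=s\wedge(n+1-s)$ and $v_s=s/\{(n+1)(n+1-s)\}\le1$. Then
$$0\le E(E_{(s)})-e_s\le v_s,\qquad\sum_{m=n+1-s}^nm^{-2}\le2v_s,\qquad\sqrt{v_s}\lesssim\frac{e_s}{(1+e_s)\sqrt{k_s}}.$$
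Hence $\|E_{(s)}-e_s\|_p\lesssim p\sqrt{v_s}$. Jensen's inequality gives $\|\log_+(e_s/E_{(s)})\|_p\le\|\log\xi_1\|_p\lesssim p$. Since $|\log x|\le2|x-1|(1+\log_+(1/x))$, the corresponding $\Delta_{(s)}=|\log(E_{(s)}/e_s)|$ satisfies
$$\|\Delta_{(s)}\|_p\lesssim\frac{p^2}{(1+e_s)\sqrt{k_s}}.$$
This proves the second bound in (8). Since $\|1+E_{(s)}\|_p\lesssim p(1+e_s)$, Hölder's inequality gives
$$\|\Gamma_r\|_p\lesssim p^7\Big\{1+\sum_s\frac{\min(e_se^r,\,e_s^{-1}e^{-r})}{(1+e_s)k_s}+\sum_sk_s^{-3/2}\Big\}.$$
The last sum is bounded. In the first sum, the terms with $s\le(n+1)/2$ have $e_s\asymp s/n$ and $k_s=s$, and dyadic grouping gives geometric series. The other terms total at most $\sum_{k<(n+1)/2}k^{-1}\log^{-2}((n+1)/k)\lesssim1$. This proves (8).

*Step 2: weights.* For $t\le0$ define
$$c_i(t)=\Lambda(\widehat Y_i+t)-\Lambda(Y_i+t),\qquad m_i(t)=\Lambda(Y_i+\Delta_i+t)-\Lambda(Y_i-\Delta_i+t),$$
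so that $|c_i|\le m_i\le\Delta_i$. For $r<r_0$, block $r$ is the interval $(-r-1,-r]$. Block $r_0$ is $(-\infty,-r_0]$.

We have $\Lambda'(y)+|\Lambda''(y)|\lesssim e^{-|y|}$ and $\widehat Y_i\le r_0$. Treating $\Delta_i\le1$ and $\Delta_i>1$ separately, we find on block $r$ that
$$|c_i|+|c_i'|+m_i+|m_i'|\lesssim\Delta_i\min\{1,\,e^{-|\widehat Y_i-r|}+\Delta_i\}.$$
Consequently, on that block,
$$\sum_i\big\{c_i^2+c_i'^2+m_i^2+m_i'^2+(1+E_i)\Delta_im_i\big\}\lesssim\Gamma_r. \tag{9}$$
On the last block, $m_i\le\Lambda(\widehat Y_i+2-r_0)+\Delta_i^3$. Since $e_s\ge s/(n+1)$, it follows that there
$$\sum_im_i\le\sum_s\exp(-se^{-2})+\sum_i\Delta_i^3\lesssim\Gamma_{r_0}. \tag{10}$$

*Step 3: decomposition.* Given $\mathbf w$, discard the coordinates with $w_j=0$. Put $t_j=\log w_j$, $y_{i,j}=Y_{i,j}+t_j$ and $\widehat y_{i,j}=\widehat Y_{i,j}+t_j$. Let $J_{i,j}$ indicate that $j$ is the first maximizer of $y_{i,\cdot}$, and let $N_{i,j,k}=\mathbb 1(|y_{i,k}-y_{i,j}|\le2\Delta_{i,j})$. Then
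$$0\le\eta_{\mathbf w}(\widehat{\mathbf U}_i)-\eta_{\mathbf w}(\mathbf U_i)-\sum_jc_{i,j}(t_j)J_{i,j}\le\sum_{j\ne k}m_{i,j}(t_j)N_{i,j,k}. \tag{11}$$
Indeed, the middle expression is $\Lambda(\widehat y_{i,k})-\Lambda(\widehat y_{i,j})$, where $J_{i,j}=1$ and $k$ maximizes $\widehat y_{i,\cdot}$. If $j\ne k$, then $0\le y_{i,j}-y_{i,k}\le\Delta_{i,j}+\Delta_{i,k}$. Let $h\in\{j,k\}$ have the larger $\Delta_{i,h}$. Both $\widehat y_{i,j}$ and $\widehat y_{i,k}$ lie within $\Delta_{i,h}$ of $y_{i,h}$, which gives (11).

Now fix $j$ and $k\neq j$, and condition on $\mathcal F_j=\sigma(U_{1,j},\dots,U_{n,j})$. The weights become constants and the observations remain independent. We split $\sum_ic_iJ_{i,j}$ and $\sum_im_iN_{i,j,k}$ into their conditional means and their centered parts.

*Step 4: centered parts.* Both indicators are those of intersections of at most $d$ half-spaces for the vector $(\mathbf Y_i,\Delta_{i,j})$. On a block $r<r_0$, write $c_i(t)=c_i(-r)-\int_t^{-r}c_i'$, and likewise for $m_i$. By (F1), Minkowski's inequality and (9), the supremum of either centered part over all $\mathbf w$ with $t_j$ in this block has conditional $L^p$ norm $O(\sqrt{p\Gamma_r})$. On the last block, it is $O(\Gamma_{r_0})$ by (10). By (8), each of these suprema has unconditional $L^p$ norm $O(p^7)$.

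*Step 5: conditional means.* Let $t_j$ be in block $r$. Put $V_i=\Lambda(y_{i,j})$, $\widehat V_i=\Lambda(\widehat y_{i,j})$ and $b=b_j$. By (1), $E(J_{i,j}\mid\mathcal F_j)=\dot\ell_j(\mathbf w)V_i^{b-1}$. The function $\Lambda^{b-1}$ is constant or a translate of $\Lambda$, hence 1-Lipschitz. Thus
$$|c_iV_i^{b-1}-(\widehat V_i^b-V_i^b)/b|\le m_i\Delta_i.$$
Monotonicity of the Riemann sums gives
$$\Big|\sum_{s=1}^n\Big(\frac s{n+1}\Big)^a-\frac n{1+a}\Big|\le1,\qquad a>0. \tag{12}$$
In particular, $\sum_i\widehat V_i^b=nEV_1^b+O(1)$. By (9),
$$\sum_ic_iE(J_{i,j}\mid\mathcal F_j)=-\frac{\dot\ell_j(\mathbf w)}b\sum_i(V_i^b-EV_1^b)+O(\Gamma_r).$$
The main term is exactly the $j$th correction term in (2).

By (1) again,
$$P(Y_{i,k}-Y_{i,j}\le s\mid\mathcal F_j)=H_{j,k}(s)\exp\{-E_i(\ell_{j,k}(1,e^{-s})-1)\}.$$
Since $|\frac d{ds}\ell_{j,k}(1,e^{-s})|\le\ell_{j,k}(1,e^{-s})$, the exponential factor has Lipschitz constant at most $1+E_i$. Hence $E(N_{i,j,k}\mid\mathcal F_j)\le\omega(4\Delta_i)+4(1+E_i)\Delta_i$. For any $\varepsilon>0$, subadditivity gives $\omega(4\Delta_i)\le(1+4\Delta_i/\varepsilon)\omega(\varepsilon)$. Therefore
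$$\sum_im_iE(N_{i,j,k}\mid\mathcal F_j)\lesssim\Big(1+\frac{\omega(\varepsilon)}\varepsilon\Big)\Gamma_r+\omega(\varepsilon)\sum_i\Delta_i .$$

*Step 6: conclusion.* We have found variables $\rho_{j,r}$, with $\|\rho_{j,r}\|_p\lesssim p^7$ for all $p$, such that
$$|R_n(\mathbf w)|\lesssim\Big(1+\frac{\omega(\varepsilon)}\varepsilon\Big)\sum_{j:\,w_j>0}\rho_{j,r(j)}+\omega(\varepsilon)\sum_{i,j}\Delta_{i,j},$$
where $r(j)$ is the block containing $t_j$. Taking $\varepsilon=n^{-1/2}$ proves the second assertion. For the first, use $\|\max_r\rho_{j,r}\|_p\lesssim(r_0+1)^{1/q}q^7\lesssim q^7$ and take $\varepsilon=\varepsilon_{n,p}\gtrsim q^7/\sqrt n$. $\square$

We can now state the main result.

**Proposition 2.4.** *Let $C$ be an extreme-value copula satisfying* (B0)*. For all $n\ge3$ and $p\ge1$,*
$$\mathcal W_p(\mathbb A_n,\mathbb A)\le c_d\{\varepsilon_{n,p}+p^2\omega(\varepsilon_{n,p})\},\qquad\varepsilon_{n,p}=\frac{(p+\log\log n)^{d+5}}{\sqrt n},$$
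*where $c_d$ depends only on $d$. In particular, under* (B1)*, and hence under* (A)*,*
$$\mathcal W_p(\mathbb A_n,\mathbb A)\le c_d(1+Kp^2)\,\frac{(p+\log\log n)^{d+5}}{\sqrt n}.$$

*Proof.* Since $1+\widehat A_n^{FF}=1/(1-T_n)$ and $1+A=1/(1-T)$,
$$\frac{\sqrt n\,\mathbb A_n}{(1+A)^2}=n(T_n-T)+R_n',\qquad R_n'=\frac{n(T_n-T)^2}{1-T_n}. \tag{13}$$
The union bound gives $\widehat C_n(e^{-sw_1},\dots,e^{-sw_d})\ge1-2s$. Hence $1-T_n\ge\int_0^{1/2}(1-2s)e^{-s}ds>1/7$. Also, $|\widehat U_{i,j}-U_{i,j}|\le(\sup|\alpha|+1)/n$, so
$$|T_n-T|\le\sup|\widehat C_n-C|\le\{(d+1)\sup|\alpha|+d\}/n.$$
By (F1),
$$\|\sup|R_n'|\|_p\lesssim p. \tag{14}$$
Finally,
$$\sqrt n\,(\mathbb A_n-\mathbb A)=(1+A)^2\{\mathcal L(\alpha-\beta)+R_n+R_n'\}, \tag{15}$$
and $\sup|\mathcal L\gamma|\le(d+1)\sup_{\mathbf x}|\gamma[\mathbf x]|$. The result follows from Lemmas 2.2 and 2.3 and (14). $\square$

Under (B0), the bound tends to zero for each fixed $p$. It therefore contains Proposition 2.1 of [10], and gives that limit theorem under the first-order condition of [15].

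## 3. LOWER BOUNDS

Near the boundary of the simplex, the coordinates of $\mathbf w$ range over about $\log n$ scales, and the estimator can be skewed on each of them. Skewness is a known obstruction to Gaussian coupling (Rio [22]). We show that its effects accumulate over the scales. Part (ii) uses the orthogonal function method of Roth ([23]). Discrepancy arguments were applied to empirical process couplings by Beck ([2]).

**Proposition 3.1.** *Let $d\ge2$.*

(i) *If $C$ satisfies* (B0) *and has two independent components, then for some $c>0$ and all large $n$,*
$$\mathcal W_2(\mathbb A_n,\mathbb A)\ge c\,\frac{\log\log n}{\sqrt n}.$$

(ii) *There is an extreme-value copula satisfying* (A) *such that, for some $c>0$ and all large $n$,*
$$\mathcal W_2(\mathbb A_n,\mathbb A)\ge c\,\frac{(\log\log n)^{\max(1,\,d/2-1)}}{\sqrt n}.$$

*Proof.* Fix any coupling of $\mathbb A_n$ and $\mathbb A$, extend it to the sample, and put $\mathcal D=\sqrt n\,\|\sup|\mathbb A_n-\mathbb A|\|_2$. Throughout, $n$ is large, and constants depend neither on $n$ nor on the coupling.

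**Part (i).** *Step 1: reduction to independent summands.* Suppose that components 1 and 2 are independent. For $1\le k\le n^{1/4}$ let $x=k/n$ and $\mathbf w=(x,1-x,0,\dots,0)$, so that $A(\mathbf w)=1$. Let $Z_r$ be the second coordinate of the $\mathbf U_i$ with the $r$th largest first coordinate. The $Z_r$ are independent and uniform. Put
$$v_r=\Big(1-\frac r{n+1}\Big)^{1/x}\le e^{-r/(2k)},\qquad S_k=\sum_{r=1}^n\{(v_r-Z_r)_+-v_r^2/2\}.$$
By (12), $\sum_rv_r^a=k/a+O(1)$ for fixed $a>0$. Therefore
$$\sigma_k^2:=ES_k^2=\sum_r\Big(\frac{v_r^3}3-\frac{v_r^4}4\Big)=\frac{7k}{144}+O(1),\qquad ES_k^3=\sum_r\frac{v_r^4(1-v_r)^2}4=\frac k{240}+O(1).$$

Let $\widehat Z_r$ be the rank-based version of $Z_r$. Then
$$nT_n(\mathbf w)=\sum_r\widehat Z_r^{1/(1-x)}+\sum_r\big(v_r-\widehat Z_r^{1/(1-x)}\big)_+ .$$
The first sum is $n/2-k/4+O(1)$ by (12). Put $\delta=\max_r|\widehat Z_r-Z_r|+n^{-3/4}$, so that $E\delta\lesssim n^{-1/2}$. Replacing $\widehat Z_r^{1/(1-x)}$ by $Z_r$ in the second sum changes it by at most a multiple of
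$$\sum_r(v_r\wedge\delta)\le\sum_r\sqrt{v_r\delta}\lesssim n^{1/4}\sqrt\delta.$$
With (13) and (14), this gives $\|\sup_k|\sqrt n\,\mathbb A_n(\mathbf w)/4-S_k|\|_2\lesssim1$.

By (2), with $V=U_1^{1/x}$, we have $g_{\mathbf w}(\mathbf U)=(V-U_2)_+-V^2/2+O(x)$ uniformly. The main term has variance $7x/144+O(x^2)$. So the centered normal variable $\sqrt n\,\mathbb A(\mathbf w)/4$ has standard deviation $\sigma_k+O(k^{-1/2})$. Rescale it to have standard deviation $\sigma_k$, and call the result $G_k$.

From now on, let $k\in\{B,B^2,\dots,B^M\}$, where $B=e^{\sqrt{\log n}}$ and $M=\lfloor\sqrt{\log n}/4\rfloor$. Since $\sum_kk^{-1/2}\to0$,
$$\Big\|\max_k|S_k-G_k|\Big\|_2\le\mathcal D/4+O(1). \tag{16}$$

*Step 2: a convex test function.* Let $N$ be standard normal, and define $z$ by $P(N>z)=1/M$. Then $z^2\sim\log\log n$. Fix a smooth nondecreasing $\chi$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Put $\psi(s)=\int_{-\infty}^s\chi(z(t-z))\,dt$. This function is convex, and $\psi^{(m)}=O(z^{m-1})$ for $m\ge1$.

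The summands $\xi_r$ of $S_k/\sigma_k$ satisfy $\max_rE\xi_r^2\lesssim k^{-1}$, $\sum_rE|\xi_r|^3\lesssim k^{-1/2}$ and $\sum_rE\xi_r^4\lesssim k^{-1}$. Following Lindeberg, replace them one at a time by centered normal variables with the same variances. Taylor's formula gives
$$E\psi(S_k/\sigma_k)-E\psi(N)=\tfrac16\sum_rE\xi_r^3\,E\psi'''(S^{(r)})+O(z^3/k),$$
where $S^{(r)}$ is the hybrid sum with the $r$th term omitted. A second replacement gives $E\psi'''(S^{(r)})=E\psi'''(N)+O(z^5k^{-1/2})$. Integration by parts gives
$$E\psi'''(N)=E[(N^2-1)\psi'(N)]\ge(z^2-1)P(N>z+1/z)\gtrsim z^2/M.$$
Since $ES_k^3/\sigma_k^2$ tends to a positive constant, these estimates and convexity yield
$$z^2\lesssim\sum_k\sigma_kE\{\psi(S_k/\sigma_k)-\psi(G_k/\sigma_k)\}\le\Big\|\sum_k\psi'(S_k/\sigma_k)\Big\|_2\,\Big\|\max_k|S_k-G_k|\Big\|_2. \tag{17}$$

*Step 3: the first norm is bounded.* We have $0\le\psi'\le1$, and Lindeberg's argument gives $E\psi'(S_k/\sigma_k)\le1/M+O(z^3B^{-1/2})\le2/M$.

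Let $k<k'$. Delete the terms $r>k\sqrt B$ from $S_k/\sigma_k$, and the terms $r\le k\sqrt B$ from $S_{k'}/\sigma_{k'}$. The deleted parts have variance $O(B^{-1/2})$, and the remaining parts are independent. So the covariance of $\psi'(S_k/\sigma_k)$ and $\psi'(S_{k'}/\sigma_{k'})$ is $O(zB^{-1/4})=o(M^{-2})$.

The first norm in (17) is therefore $O(1)$. By (16), $\mathcal D\gtrsim z^2$, which proves (i).

**Part (ii).** For $d=2$, take the independence copula. Assume $d\ge3$.

*Step 1: the copula.* Let $\mathcal J=\{2,\dots,d-1\}$ and $a_1=0$. Let $a_j$, $j\in\mathcal J$, be independent with density $f(a)=2a(1+a)^{-3}\mathbb 1(a>0)$ and survival function $\overline F$. Define
$$\ell(\mathbf x)=E\bigvee_{j<d}x_je^{-a_j}+c_0\sum_{j\in\mathcal J}x_j+x_d,\qquad c_0=1-Ee^{-a_2}.$$
To realize this copula, take a unit Poisson process $\pi_1<\pi_2<\cdots$, copies $(a_{m,j})_j$ of $(a_j)_j$, and standard exponentials $E_j'$, all independent. Set $U_1=e^{-\pi_1}$, $U_d=e^{-E_d'}$ and
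$$-\log U_j=\min\Big\{\min_m\pi_me^{a_{m,j}},\,E_j'/c_0\Big\},\qquad j\in\mathcal J.$$

With $t_j=\log x_j$, we have $\dot\ell_d=1$, $\dot\ell_1=\prod_{j\in\mathcal J}\overline F(t_j-t_1)$ and, for $j\in\mathcal J$,
$$\dot\ell_j=c_0+\int_{-\infty}^{t_j-t_1}e^{-a}f(a)\prod_{k\in\mathcal J\setminus\{j\}}\overline F(a+t_k-t_j)\,da. \tag{18}$$
Since $f$ is bounded and continuous, $x_k\ddot\ell_{j,k}$ is bounded and continuous where $x_j,x_k>0$. Now
$$\ddot C_{j,k}=\frac{C}{u_ju_k}\big(\dot\ell_j\dot\ell_k-\mathbb 1(j=k)\dot\ell_j-\ddot\ell_{j,k}\big),$$
while $C\le u_j$ and $1-u_k\le-\log u_k$. Hence (A) holds. As $U_1$ and $U_d$ are independent, part (i) applies. It remains to prove $\mathcal D\gtrsim(\log L)^{(d-2)/2}$, where $L=\log n$.

*Step 2: a difference of the process.* Let $x=n^{-0.9}$ and $Q=[0.6L,0.8L]^{\mathcal J}$. For $\mathbf s\in Q$ define $\mathbf w\in\mathcal S_{d-1}$ by $w_1=x$ and $w_j=xe^{s_j}\le n^{-0.1}$, $j\in\mathcal J$. Obtain $\mathbf w^0$ from $\mathbf w$ by moving the mass $w_1$ to the last coordinate. Put $V_j=U_j^{1/w_j}$.

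By (18), $|\dot\ell_j(\mathbf w)-\dot\ell_j(\mathbf w^0)|\le e^{-s_j}\le n^{-0.6}$ for $j\in\mathcal J$. Also, each $b_j$ and $V_d$ change by $O(x)$. Thus, uniformly,
$$g_{\mathbf w}(\mathbf U)-g_{\mathbf w^0}(\mathbf U)=\Big(V_1-\bigvee_{j\ge2}V_j\Big)_+-\frac{\dot\ell_1(\mathbf w)}{b_1}V_1^{b_1}+O(n^{-0.6}).$$
Replace $V_d$ by $U_d$, and $b_1$ by 2. The first change is $O(n^{-0.1})$ and is confined to the event $V_d<V_1$, of probability $O(x)$. The second is $O(n^{-0.1}V_1)$. Up to $O(n^{-0.55})$ in $L^2$, the difference therefore equals
$$h_{\mathbf s}(\mathbf U)=\Big(V_1-U_d\vee\bigvee_{j\in\mathcal J}V_j\Big)_+-\frac12V_1^2\prod_{j\in\mathcal J}\overline F(s_j).$$
Define
$$\mathcal E(\mathbf s)=\sum_i\{h_{\mathbf s}(\mathbf U_i)-Eh_{\mathbf s}(\mathbf U)\}-\{\mathcal L\beta(\mathbf w)-\mathcal L\beta(\mathbf w^0)\}.$$
By (14), (15) and the second assertion of Lemma 2.3,
$$\sup_{\mathbf s\in Q}\|\mathcal E(\mathbf s)\|_2\le2\mathcal D+O(1). \tag{19}$$

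*Step 3: Haar coefficients.* Let $R=\prod_{j\in\mathcal J}I_j$ be a dyadic subrectangle of $Q$ with all sides at least 16. Let $\chi_R$ be the product of the Haar functions equal to $1$ on the left half of $I_j$ and to $-1$ on its right half. Write $\langle h\rangle_R=2^{d-2}|R|^{-1}\int\chi_R(\mathbf s)h_{\mathbf s}\,d\mathbf s$. This functional maps $\prod_j\mathbb 1(s_j\le y_j)$ to the product of hat functions $\prod_j\varphi_{I_j}(y_j)$. With $Y_j=\Lambda^{-1}(U_j)$, it follows that
$$\langle h(\mathbf U)\rangle_R=\xi_R-\tfrac12\mu_RV_1^2,\qquad\mu_R=E\prod_{j\in\mathcal J}\varphi_{I_j}(a_j),$$
$$\xi_R=\int\mathbb 1(Y_d\le y<Y_1+\log x)\prod_{j\in\mathcal J}\varphi_{I_j}(y-\log x-Y_j)\,d\Lambda(y)\in[0,1].$$
Since $f\asymp L^{-2}$ on $[0.6L,0.8L]$, we have $\mu_R\asymp|R|L^{-2(d-2)}$. In particular, $L^{-2d}\lesssim\mu_R\lesssim1/L$. We claim that, uniformly in $R$,
$$E\xi_R^m\asymp x\mu_R,\qquad m=1,2,3,4. \tag{20}$$

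For the upper bound, put $\ell_y=\ell(y,w_2,\dots,w_{d-1},0)$. The first term of $h_{\mathbf s}$ has mean
$$\frac1{2+\ell_0}-\frac1{2+\ell_x}=\frac x4\int_0^\infty e^{-v}\prod_{j\in\mathcal J}\overline F(s_j+v)\,dv+O(xn^{-0.1}).$$
Apply $\langle\cdot\rangle_R$. Since $f$ decreases on $[1/2,\infty)$, we have $E\varphi_{I_j}(a_j-v)\le E\varphi_{I_j}(a_j)$. Hence $E\xi_R\lesssim x\mu_R$.

For the lower bound, consider the event on which

- $\pi_1\in[x,2x]$, $\pi_2-\pi_1\ge1$ and $Y_d\le-2$;
- for each $j\in\mathcal J$, $E_j'\ge1$ and $a_{1,j}$ lies in the middle half of $I_j$.

Its probability is of order $x\mu_R$. On this event, $Y_1+\log x\in[-\log2,0]$ and $Y_j=Y_1-a_{1,j}$. For $y\in[-2,-1]$, the indicator in $\xi_R$ equals one and every hat function is at least $1/4$. So $\xi_R\gtrsim1$ there, and (20) follows.

*Step 4: summation over rectangles.* For $m=2,3,4$, both $\mu_RV_1^2$ and the mean of $\langle h(\mathbf U)\rangle_R$ have $L^m$ norm $O(\mu_Rx^{1/m})=o((x\mu_R)^{1/m})$. Let $S$ be the centered sum of the $\langle h(\mathbf U_i)\rangle_R$, and let $\lambda=nx\mu_R$, which tends to infinity. By (20),
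$$ES^2\asymp\lambda,\qquad ES^3\asymp\lambda,\qquad ES^4\lesssim\lambda^2 .$$
We have $\langle\mathcal E\rangle_R=S-G$, with $G$ centered normal. Either $\|S-G\|_2\ge1$, or $EG^2\lesssim\lambda$ and
$$\lambda\lesssim E(S^3-G^3)\le\|S-G\|_2\,\|S^2+SG+G^2\|_2\lesssim\lambda\|S-G\|_2 .$$
In both cases $E\langle\mathcal E\rangle_R^2\gtrsim1$.

The $\chi_R$ are orthogonal. The rectangles of a given shape tile $Q$, and the number of admissible shapes is of order $(\log L)^{d-2}$. By Bessel's inequality,
$$\frac1{|Q|}\int_QE\,\mathcal E(\mathbf s)^2\,d\mathbf s\gtrsim\sum_R\frac{|R|}{|Q|}E\langle\mathcal E\rangle_R^2\gtrsim(\log L)^{d-2}.$$
Together with (19), this proves (ii). $\square$

## 4. DISCUSSION

Let $\gamma_d$ be the infimum of the exponents $\gamma$ such that $\mathcal W_2(\mathbb A_n,\mathbb A)=O(n^{-1/2}(\log\log n)^\gamma)$ for every $d$-variate extreme-value copula satisfying (A). Propositions 2.4 and 3.1 give
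$$\max(1,\,d/2-1)\le\gamma_d\le d+5.$$
Thus the dimension affects the worst-case rate only through the power of $\log\log n$, and that power is of order $d$.

Condition (B1) holds for both models simulated in [10]. For the logistic model with parameter $a\in(0,1]$, $H_{j,k}(s)=(1+e^{-s/a})^{a-1}$, so one may take $K=1/a$. For the asymmetric logistic model, $H_{j,k}$ is a mixture of translates of such functions and constants.

Under (B1), the rate of Proposition 2.4 carries over to the expectation of any Lipschitz functional of $\mathbb A_n$, and to the convergence of $n$ times the mean integrated squared error. Taking $p=\log n$ and applying Markov's inequality also bounds the Prokhorov distance between $\mathbb A_n$ and $\mathbb A$ by $O(n^{-1/2}(\log n)^{d+7})$.

We have not determined $\gamma_d$ exactly, even for $d=2$, and we have not optimized the dependence on $p$. Both lower bounds come from points close to the boundary of the simplex. It would be interesting to know which copulas attain the rate $n^{-1/2}$ with no further factor.
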